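# A Short Convergence Proof for Linearized Proximal Algorithms with Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Li, Wang, Yang and Zhu proved three superlinear convergence theorems for an inexact linearized proximal algorithm with adaptive stepsizes and for its line-search version. Besides restrictions on the parameters, the theorems assume weak sharp minima of order $p$ for the outer function, quasi-regularity of the associated inclusion, and a locally Lipschitz Jacobian. We derive all three, at full strength, from one estimate for a single step and one monotonicity inequality. The proof is elementary and needs neither an error bound for the solution set nor the convergence theory of the Gauss-Newton method. It also shows that the upper bound on the stepsize exponent in the second and third theorems can be dropped.

**Keywords** Convex composite optimization · Linearized proximal algorithm · Adaptive stepsize · Weak sharp minima · Quasi-regularity

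**Mathematics Subject Classification (2010)** Primary, 65K05, 49M37 · Secondary, 90C26

## 1 Introduction

This paper concerns the convex composite problem

$$\min_{x\in\mathbb R^n} f(x):=h(F(x)), \tag{1.1}$$

in which $F:\mathbb R^n\to\mathbb R^m$ is of class $C^1$ and $h:\mathbb R^m\to\mathbb R$ is convex and attains its minimum. The algorithms studied here treat the minimal value of $h$ as known. We subtract it once and for all, so that

$$\min h=0\quad\text{and}\quad C:=\arg\min h=\{y: h(y)=0\}.$$

Fast local convergence for (1.1) is usually obtained under two conditions, which are made precise in section 2:

(A) $h$ has weak sharp minima of order $p\ge1$.

(B) The inclusion $F(x)\in C$ is quasi-regular.

Burke and Ferris [1] proved quadratic convergence of the Gauss-Newton method for $p=1$ under a regularity condition that implies (B). Li and Wang [10] removed the sharpness requirement from the local result, and Li and Ng [9] introduced (B). Linearized proximal methods, studied by Lewis and Wright [8] and by Hu, Li and Yang [6], add a term $u\|d\|^2$ to the Gauss-Newton model. Hu, Li, Wang, Yang and Zhu [5] proposed the adaptive choice

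$$u_k:=\min\{\sigma,\theta f(x_k)^\alpha\}.$$

Their method is called ALP, and its version with a backtracking line-search is called GALP. At a solution where (A) and (B) hold and $F'$ is locally Lipschitz, they proved the following results by three separate arguments.

- If $\alpha>p-2$, ALP converges locally at rate $\min\{2,\frac{2+\alpha}p\}$ [5, Theorem 1]. The proof is a simultaneous induction on three bounds, two of them doubly exponential.
- If $h^{1/s}$ is locally Lipschitz for a sufficiently large $s$ and $\frac{p-2}s<\alpha\le\frac{2s-2}p$, ALP converges locally at rate $\min\{\frac{2s}p,\frac{2+\alpha s}p\}$ [5, Theorem 2]. The proof first extracts an error bound for the solution set from a semilocal theorem on the Gauss-Newton method [9, Theorem 5.1]. It then uses a second one-step analysis, a second induction, and a proposition on sequences.
- GALP has the first rate when $p<2$, and the second rate under the hypotheses of the second result, provided that its iterates accumulate at the solution [5, Theorem 3]. The proof is by contradiction and refers to [6] for part of the argument.

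We replace these arguments by one, which measures progress only by the residual $e(x):=\mathrm d(F(x),C)$. Two observations make this possible.

- In the local analysis, the hypothesis on $h^{1/s}$ is needed only for the bound $f=O(e^s)$. Every finite convex function satisfies that hypothesis with $s=1$, so the first two theorems are cases of the same estimate. The distance to the solution set never has to be estimated.
- For a suitable $c$ and *every* point $z$, the quantity $\|x_k-z\|+2c\,e(x_k)$ does not increase while the iterates are near the solution. One choice of $z$ keeps the iterates there. Another gives their convergence and its rate.

The resulting rate is $\min\{2,\frac{2+\alpha s}p\}$ whenever $h^{1/s}$ is locally Lipschitz, $s\ge1$ and $\alpha s>p-2$. For GALP we also require $2s>p$ and, as above, accumulation at the solution.

Several ingredients come from earlier work. The residual $e$ is the usual one in the Gauss-Newton theory [1,9,10]. Comparing the step with a shortest solution of the linearized inclusion, and then bounding the new residual by (A), are the ideas of [6, Lemmas 6 and 9]. They also underlie [5, Theorem 1], and for $s=1$ our one-step estimate is in substance the one made there. The reduction of GALP to ALP through unit steps follows [5,6].

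Our Lemma 1 is a version of a principle familiar from Newton-type methods with nonisolated solutions: steps bounded by a superlinearly decreasing error yield fast convergence. See Yamashita and Fukushima [13], Fischer [4], Fan and Yuan [3], and [5, Proposition A]. We prove it with a telescoping inequality of Caristi's type [2]. Related rates for other algorithms are due to Marumo, Okuno and Takeda [11], for smooth $h$, and to Lee and Wright [7], for proximal Newton methods. None of these results is invoked in our proofs.

Section 2 recalls the algorithms and states the convergence theorem, with the three theorems of [5] as a corollary. Section 3 contains the proofs.

## 2 Algorithms and their convergence results

### 2.1 Notation

All norms are Euclidean. We write $\mathbf B(x,r)$ for the open ball with center $x$ and radius $r$, and $\mathrm d(x,Z)$ for the distance from $x$ to a set $Z$, with $\mathrm d(x,\emptyset)=+\infty$.

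A sequence $\{x_k\}$ *converges to $x^*$ at rate $q>1$* if $x_k\to x^*$ and, for some $K>0$,

$$\|x_{k+1}-x^*\|\le K\|x_k-x^*\|^q\quad\text{for all large }k.$$

This is convergence of Q-order at least $q$, and it implies convergence at every rate in $(1,q)$. The numbers $b_k:=K^{1/(q-1)}\|x_k-x^*\|$ eventually satisfy $b_{k+1}\le b_k^q$ and $b_k<1$. Hence $\|x_k-x^*\|=O(\tau^{q^k})$ for some $\tau\in(0,1)$, which is the weaker, R-order sense of "rate" used in the proof of [5, Theorem 1].

### 2.2 Algorithms

Fix $\sigma>0$, $\theta,\gamma,\lambda\in(0,1)$ and $\rho>\alpha\ge0$. In [5] it is always assumed that $\rho\ge\alpha+2$. For $x\in\mathbb R^n$ and $u\ge0$, put

$$f_{x,u}(d):=h(F(x)+F'(x)d)+u\|d\|^2\qquad(d\in\mathbb R^n).$$

Thus $f_{x,u}\ge0$ and $f_{x,u}(0)=f(x)$. The two algorithms of [5] start from a point $x_0$ and pass from $x_k$ to $x_{k+1}$ as follows.

**Algorithm ALP.**

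Step 1. Put $u_k:=\min\{\sigma,\theta f(x_k)^\alpha\}$ and pick $\epsilon_k\in[0,\theta f(x_k)^\rho]$.

Step 2. Stop if $d=0$ minimizes $f_{x_k,u_k}$.

Step 3. While $f(x_k)\le\inf f_{x_k,u_k}+\epsilon_k$, replace $\epsilon_k$ by $\theta\epsilon_k$.

Step 4. Pick $d_k$ with $f_{x_k,u_k}(d_k)\le\inf f_{x_k,u_k}+\epsilon_k$.

Step 5. Put $x_{k+1}:=x_k+d_k$.

**Algorithm GALP.** Carry out Steps 1–4 above. Then put $x_{k+1}:=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$f(x_k+td_k)-f(x_k)\le\lambda t\,\big(f_{x_k,u_k}(d_k)-f(x_k)\big). \tag{2.1}$$

If either algorithm stops at $x_k$, we set $x_j:=x_k$, $d_j:=0$ and $t_j:=1$ for all $j\ge k$. By a *direction at $x$* we mean any vector $d$ that Steps 1–4 can return at $x$, with $d=0$ in the case of a stop. Every such direction satisfies

$$f_{x,u}(d)\le\inf f_{x,u}+\theta f(x)^\rho,\qquad\text{where } u=\min\{\sigma,\theta f(x)^\alpha\}. \tag{2.2}$$

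If $f(x)=0$, then the algorithms stop, and $d=0$ is the only direction.

### 2.3 Convergence results

Let $D(x):=\{d\in\mathbb R^n: F(x)+F'(x)d\in C\}$. We use the same two notions as [5].

**Definition 1** Let $F(\bar x)\in C$ and $p\ge1$.

(a) $F(\bar x)$ is a *local weak sharp minimizer of order $p$* for $h$ if, for some $\eta>0$,

$$\eta\,\mathrm d(y,C)^p\le h(y)\quad\text{for all $y$ near }F(\bar x). \tag{2.3}$$

(b) $\bar x$ is a *quasi-regular point* of the inclusion $F(x)\in C$ if, for some $\beta>0$,

$$\beta\,\mathrm d(0,D(x))\le\mathrm d(F(x),C)\quad\text{for all $x$ near }\bar x. \tag{2.4}$$

Our standing assumption is also that of [5]:

$$F(\bar x)\in C,\quad\text{(2.3) and (2.4) hold},\quad\text{and $F'$ is Lipschitz near }\bar x. \tag{2.5}$$

The rate depends on an exponent $s$ such that

$$s\ge1\quad\text{and}\quad h^{1/s}\text{ is Lipschitz near }F(\bar x). \tag{2.6}$$

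The choice $s=1$ is always available, by Fact 1(i) below.

**Theorem 1** *Assume (2.5) and (2.6). Let $\alpha s>p-2$ and $\rho\ge\alpha+\frac2s$, and put*

$$q:=\min\Big\{2,\frac{2+\alpha s}p\Big\}>1 .$$

(i) *For every $\delta>0$ there is $r_\delta\in(0,\delta)$ with the following property. Each sequence produced by ALP from a point of $\mathbf B(\bar x,r_\delta)$ remains in $\mathbf B(\bar x,\delta)$ and converges at rate $q$ to a point $x^*$ with $F(x^*)\in C$.*

(ii) *If in addition $2s>p$, then each sequence produced by GALP that has $\bar x$ as an accumulation point converges to $\bar x$ at rate $q$.*

The following corollary is the content of [5, Theorems 1, 2 and 3].

**Corollary 1** *Assume (2.5) and $\rho\ge\alpha+2$.*

(a) *Let $\alpha>p-2$, which is automatic when $p<2$. Then the conclusion of Theorem 1(i) holds with the rate*

$$q_\alpha:=\min\Big\{2,\frac{2+\alpha}p\Big\}>1.$$

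*If $p<2$, so does the conclusion of Theorem 1(ii). The rate is quadratic when $\alpha\ge2p-2$.*

(b) *Let (2.6) hold, with $s>\frac{1+\sqrt{1+2p(p-2)}}2$ if $p\ge2$, and let $\frac{p-2}s<\alpha\le\frac{2s-2}p$. Then both conclusions of Theorem 1 hold with the rate*

$$q_{\alpha,s}:=\min\Big\{\frac{2s}p,\frac{2+\alpha s}p\Big\}>1.$$

*The rate is quadratic when $s=p$ and $\alpha=2-\frac2p$.*

The bound $\alpha\le\frac{2s-2}p$ is kept in (b) to match [5]. The proof of the corollary does not use it.

## 3 Proofs of convergence theorems

### 3.1 Basic facts

We use two textbook facts. The first is contained in [12, Theorem 10.4]. The second follows by integrating $(F'(x+td)-F'(x))d$ over $t\in[0,1]$.

**Fact 1** (i) *A convex function $h:\mathbb R^m\to\mathbb R$ is Lipschitz on every bounded set.*

(ii) *If $F'$ is Lipschitz with modulus $M$ on a ball containing $x$ and $x+d$, then $\|F(x+d)-F(x)-F'(x)d\|\le\frac M2\|d\|^2$.*

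The next lemma turns estimates for one step into convergence of a sequence.

**Lemma 1** *Let $U$ be a neighborhood of $\bar x$, and let $c>0$ and $q>1$. Let $e:\mathbb R^n\to[0,\infty)$ be Lipschitz near $\bar x$, with $e(\bar x)=0$. For every $\delta>0$ there is $r_\delta\in(0,\delta)$ such that each sequence with $x_0\in\mathbf B(\bar x,r_\delta)$ and*

$$\|x_{k+1}-x_k\|\le c\,e(x_k),\qquad e(x_{k+1})\le c\,e(x_k)^q\qquad\text{whenever }x_k\in U \tag{3.1}$$

*remains in $\mathbf B(\bar x,\delta)$ and converges at rate $q$ to a zero of $e$.*

*Proof.* Let $\ell>0$ be a Lipschitz modulus of $e$ near $\bar x$. Decrease $\delta$ until the closure of $\mathbf B(\bar x,\delta)$ lies in $U$, the modulus $\ell$ is valid on this closure, and $c(\ell\delta)^{q-1}\le\frac12$. Put

$$r_\delta:=\frac{\delta}{1+2c\ell}\qquad\text{and}\qquad V_z(x):=\|x-z\|+2c\,e(x).$$

If $x_k\in\mathbf B(\bar x,\delta)$, then $e(x_k)\le\ell\delta$. So (3.1) gives $e(x_{k+1})\le\frac12e(x_k)$ and, for every $z\in\mathbb R^n$,

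$$V_z(x_{k+1})\le\|x_k-z\|+c\,e(x_k)+c\,e(x_k)=V_z(x_k). \tag{3.2}$$

First take $z=\bar x$. Since $V_{\bar x}(x_0)\le(1+2c\ell)\|x_0-\bar x\|<\delta$, induction gives $\|x_k-\bar x\|\le V_{\bar x}(x_k)<\delta$ for all $k$. Hence (3.2) holds for all $k$, and $e(x_k)\to0$.

Next take $z=x_k$. For all $j\ge k$,

$$\|x_j-x_k\|\le V_{x_k}(x_j)\le V_{x_k}(x_k)=2c\,e(x_k).$$

So $\{x_k\}$ is a Cauchy sequence. Its limit $x^*$ satisfies $e(x^*)=0$ and $\|x_k-x^*\|\le2c\,e(x_k)$ for all $k$. Therefore

$$\|x_{k+1}-x^*\|\le2c\,e(x_{k+1})\le2c^2e(x_k)^q\le2c^2\ell^q\|x_k-x^*\|^q. \qquad\square$$

### 3.2 Proofs for main theorems

From now on, $e(x):=\mathrm d(F(x),C)$. This function is locally Lipschitz because $F$ is of class $C^1$. Since $C$ is closed, $e(x)=0$ exactly when $F(x)\in C$, that is, when $f(x)=0$.

**Lemma 2** *Under the hypotheses of Theorem 1, there are $c>0$ and a neighborhood $U$ of $\bar x$ such that every direction $d$ at every $x\in U$ satisfies*

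$$\|d\|\le c\,e(x),\qquad e(x+d)\le c\,e(x)^q,$$

*and, if $2s>p$, also $f(x+d)\le(1-\lambda)f(x)$.*

*Proof.* If $f(x)=0$, then $d=0$ and all three inequalities are trivial. So let $f(x)>0$, and write

$$e:=e(x),\qquad w:=f(x),\qquad u:=\min\{\sigma,\theta w^\alpha\}>0,\qquad y:=F(x)+F'(x)d.$$

All limits and all symbols $O$ and $o$ refer to $x\to\bar x$ and are uniform in $d$. In particular, $e\to0$ and $w\to0$.

Let $L$ be a Lipschitz modulus in (2.6). The point of $C$ nearest to $F(x)$ is at distance $e$ from $F(x)$, so it tends to $F(\bar x)$, and $h^{1/s}$ vanishes there. Thus (2.3) and (2.6) give, for $x$ near $\bar x$,

$$\eta e^p\le w\le(Le)^s. \tag{3.3}$$

Once $w\le1$, we have $\min\{\sigma,\theta\}\,w^\alpha\le u\le w^\alpha$. Hence

$$u=O(e^{\alpha s})\qquad\text{and}\qquad w^\rho\le w^\alpha w^{2/s}=O(ue^2). \tag{3.4}$$

By (2.4), the closed set $D(x)$ contains a vector $\bar d$ with $\|\bar d\|\le e/\beta$. Since $f_{x,u}(\bar d)=u\|\bar d\|^2$, (2.2) and (3.4) yield

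$$h(y)+u\|d\|^2\le f_{x,u}(\bar d)+\theta w^\rho=O(ue^2). \tag{3.5}$$

Both terms on the left are nonnegative. Bounding each in turn, and then applying Fact 1(ii), we get

$$\|d\|=O(e),\qquad h(y)=O(e^{2+\alpha s}),\qquad\|F(x+d)-y\|=O(e^2). \tag{3.6}$$

This proves the first inequality. It also shows that $y$ and $F(x+d)$ tend to $F(\bar x)$, so (2.3) and (2.6) apply at these points. By (2.3),

$$e(x+d)\le\|F(x+d)-y\|+\big(h(y)/\eta\big)^{1/p}=O\big(e^2+e^{(2+\alpha s)/p}\big)=O(e^q),$$

which proves the second inequality. By (2.6),

$$f(x+d)\le\big(L\|F(x+d)-y\|+h(y)^{1/s}\big)^s=O\big(e^{2s}+e^{2+\alpha s}\big). \tag{3.7}$$

If $2s>p$, both exponents on the right exceed $p$. Then $f(x+d)=o(e^p)=o(w)$ by (3.3), which proves the third inequality. $\square$

*Proof of Theorem 1.* Take $c$ and $U$ from Lemma 2. Every sequence produced by ALP satisfies (3.1), so (i) follows from Lemma 1.

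For (ii), let $\{x_k\}$ be produced by GALP and accumulate at $\bar x$. Whenever $x_k\in U$, Lemma 2 and $f_{x_k,u_k}\ge0$ give

$$f(x_k+d_k)-f(x_k)\le-\lambda f(x_k)\le\lambda\big(f_{x_k,u_k}(d_k)-f(x_k)\big).$$

This is (2.1) with $t=1$, so $t_k=1$. Thus every tail of $\{x_k\}$ satisfies (3.1). Some tail starts in the ball $\mathbf B(\bar x,r_\delta)$ given by Lemma 1 for $\delta=1$, and so converges at rate $q$. Its limit must be the accumulation point $\bar x$. $\square$

*Proof of Corollary 1.* By Fact 1(i), part (a) is Theorem 1 with $s=1$.

In part (b) we have $\rho\ge\alpha+\frac2s$ and $\alpha s>p-2$. We also have $2s>p$. For $p<2$ this follows from $s\ge1$, and for $p\ge2$ it follows from $1+2p(p-2)\ge(p-1)^2$. So $q_{\alpha,s}>1$, and both parts of Theorem 1 apply.

If $s\le p$, then $q_{\alpha,s}\le q$ and we are done. If $s>p$, then (3.3) is impossible for small $e>0$, so $f$ vanishes on a neighborhood of $\bar x$. Both algorithms stop as soon as an iterate lies in this neighborhood, and the conclusions hold with any rate. $\square$

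Two remarks complete the comparison with [5].

*Remark 1* It is noted in [5, Remark 4(a)] that the assertion about ALP in Corollary 1(b) remains true when (2.3) and (2.4) are replaced by

$$\eta\,\mathrm d(x,X^*)^p\le f(x)\quad\text{for $x$ near }\bar x,\qquad\text{where } X^*:=F^{-1}(C).$$

Our argument gives this variant too, and here the bound $\alpha\le\frac{2s-2}p$ is used. In the proof of Lemma 2, take $e(x):=\mathrm d(x,X^*)$ and let $x+\bar d$ be a point of $X^*$ nearest to $x$. Since $h(F(x+\bar d))=0$, condition (2.6) gives $w=O(e^s)$, and hence (3.4). Together with Fact 1(ii), it also gives

$$h(F(x)+F'(x)\bar d)=O(e^{2s})=O(e^{\alpha p}e^2)=O(w^\alpha e^2)=O(ue^2).$$

So (3.5), (3.6) and (3.7) hold as before, and

$$e(x+d)\le\big(f(x+d)/\eta\big)^{1/p}=O(e^{q_{\alpha,s}}).$$

Lemma 1 now applies with the exponent $q_{\alpha,s}>1$.

*Remark 2* For the inclusion $F(x)\in Q$, with $Q$ nonempty, closed and convex, one takes $h=\frac1p\mathrm d(\cdot,Q)^p$. Then (2.3) holds, and (2.6) holds with $s=p$, so that $2s>p$. Let $\bar x$ be a quasi-regular solution near which $F'$ is Lipschitz. If $\alpha\ge0$, $\alpha>1-\frac2p$ and $\rho\ge\alpha+\frac2p$, then both parts of Theorem 1 apply with

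$$q=\min\Big\{2,\alpha+\frac2p\Big\}.$$

In this setting the convergence is therefore quadratic for every $\alpha\ge2-\frac2p$. An example is $p=s=4$, $\alpha=2$, $\rho=4$. It lies outside both ranges treated in [5], which for these values of $p$ and $s$ are $\alpha>2$ and $\frac12<\alpha\le\frac32$.
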